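\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Ph}{\widehat{\Pi}}
\DeclareMathOperator{\tr}{Trace}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}
\title[Elementary Consistency of Hypergraph Partitioning]
{An Elementary Proof of the Consistency of Spectral Hypergraph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
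Ghoshdastidar and Dukkipati bounded the error of spectral partitioning on
non-uniform random hypergraphs with a planted partition. Their proof shows that
the normalized Laplacian concentrates, and then applies matrix perturbation
theory. We give a short proof that never compares the Laplacian with its
population version. It uses a one-line variance computation and a one-sided
bound on a single eigenvalue, which is proved from scratch. Apart from the
guarantee of the $k$-means routine that the algorithm calls, only textbook
linear algebra and scalar probability are needed. The theorem is recovered in
full, and the logarithm in its error bound can be replaced by any quantity that
tends to infinity.
\end{abstract}

\maketitle

\section{Introduction}
Spectral partitioning embeds the nodes of a network by a few eigenvectors of a
Laplacian, and then clusters the embedded points. A common test of the method is
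to plant a partition in a random network and count the nodes that are misplaced.

\subsection*{Spectral clustering in block models}
For graphs, the standard analysis has three steps~\citep{Rohe,LeiRinaldo}. The
random matrix is shown to be close to its population version in spectral norm.
The theorem of~\citet{DavisKahan} transfers this to the eigenvectors. A counting
argument then bounds the error of $k$-means.

\subsection*{The hypergraph theorem}
\citet[Theorem~4.2]{GD} carried out this plan for the hypergraph Laplacian
of~\citet{Zhou}. Their theorem allows edges of any size, unequal classes and a
growing number of classes. Its proof bounds the deviation of the Laplacian by
the matrix Bernstein inequality, Gerschgorin's theorem and a perturbation
argument for the random degree normalization. It then uses the theorems of Weyl
and Davis--Kahan, and aligns two eigenbases by a singular value decomposition.
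Finally, the theorems of Eckart--Young and Mirsky show that the embedded points
are a suitable input for $k$-means.

The later results for non-uniform hypergraphs that we know of concern other
algorithms. \citet{DWZ} treat sparser hypergraphs with a regularized adjacency
matrix and a correction stage. \citet{DXY} obtain exact recovery from the
adjacency matrix by Kahn--Szemer\'edi and leave-one-out arguments, for bounded
edge sizes and comparable class sizes. We are not aware of a second proof of the
original theorem in its full generality.

\subsection*{Contributions}
We give such a proof. It rests on three observations.

First, the random normalization need not be approximated. The adjacency matrix
$A$ and the degree matrix $D$ are both linear in the edge indicators. So if
$\E[A]f=\lambda\E[D]f$, then $(A-\lambda D)f$ is a sum of independent centered
vectors, and its variance takes one line to bound. This variance controls the
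error of the algorithm.

Second, the only other spectral information needed is an upper bound on the
$(k+1)$th largest eigenvalue of $D^{-1/2}AD^{-1/2}$. Since $A$ is a sum of
positive semi-definite matrices of rank one, a short recursion for trace moments
gives this bound. No matrix concentration inequality is quoted.

Third, $k$-means sees only distances. We may therefore work with the columns of
the spectral projection, and no bases have to be aligned. A single counting
lemma then gives both the separation that $k$-means requires and the final
error bound.

Several of these ideas have precedents for graphs. Comparing eigenvectors with
degree-weighted class indicators through the $(k+1)$th eigenvalue is the idea of
the structure theorem of~\citet{PSZ}; see also~\citet{TZ}. Those works use
Rayleigh quotients where we use residuals. \citet{DLS} use residuals for the pair
$(A,D)$ in the two-class block model, and inequality~\eqref{eq_resid} below is
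the elementary one-vector case of~\citet{DavisKahan}. That one gains by applying
the noise to fixed eigenvectors is known from~\citet{SarkarBickel}
and~\citet{EBW}. Clustering by spectral projections goes back
to~\citet{McSherry}. Our Lemma~\ref{lem_pop} is a shorter form of the population
analysis in~\citet{GD}. The row normalization estimate and the use
of~\citet{ORSS} also follow that paper, and the counting is adapted
from~\citet{Rohe} and~\citet{LeiRinaldo}. Sources related to the moment recursion
are given after Lemma~\ref{lem_moment}.

\subsection*{Organization}
Sections~\ref{sec_alg} and~\ref{sec_model} recall the algorithm and the model.
Section~\ref{sec_main} states the theorem and derives it from a few lemmas, all
of which are proved in the appendix. Section~\ref{sec_concl} comments on the
scope of the argument.

\subsection*{Notations}
The symbols $A_{i\cdot}$ and $A_{\cdot i}$ stand for the $i$th row and column of
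$A$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$\|\cdot\|_F$ for the Frobenius norm. The relation $A\preceq B$ means that $B-A$
is positive semi-definite. Constants in $O(\cdot)$ are absolute.

\section{Spectral Hypergraph Partitioning}
\label{sec_alg}
Consider a hypergraph on $\Vc=\{1,\ldots,n\}$. For $e\subseteq\Vc$ with
$|e|\geq2$, let $h_e=1$ if $e$ is an edge and $h_e=0$ otherwise. Let
$a_e\in\{0,1\}^n$ be the indicator vector of $e$, and put
\[
 A_e=\frac{a_ea_e^T}{|e|},\qquad D_e=\diag(a_e),\qquad
 A=\sum_e h_eA_e,\qquad D=\sum_e h_eD_e .
\]
The matrices $A_e$ and $D_e$ are orthogonal projections with $A_eD_e=A_e$. In
particular, $0\preceq A\preceq D$. The row sums of $A$ are the degrees $D_{ii}$.
The normalized Laplacian is $L=I-N$, where $N=D^{-1/2}AD^{-1/2}$.

\begin{algorithm}[ht]
\caption{Spectral hypergraph partitioning, as in \citet{GD}}
\label{alg}
\begin{algorithmic}[1]
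\STATE Form $X\in\R^{n\times k}$ from orthonormal eigenvectors for the $k$
smallest eigenvalues of $L$, that is, the $k$ largest of $N$.
\STATE Scale each row of $X$ to unit length, obtaining $\overline X$.
\STATE Cluster the rows of $\overline X$ by the $k$-means routine
of~\citet{ORSS}, and return the labels $\psi':\Vc\to\{1,\ldots,k\}$.
\end{algorithmic}
\end{algorithm}

Ties between eigenvalues are broken arbitrarily. If a degree or a row of $X$
vanishes, the output may be anything.

For a labeling $\phi:\Vc\to\{1,\ldots,k\}$, define
\[
 \cost(\phi)=\min_{c_1,\ldots,c_k}
 \Big(\sum_{i}\|\overline X_{i\cdot}-c_{\phi_i}\|^2\Big)^{1/2}.
\]
The minimum is attained at the centroids, so the cost does not change when the
rows are mapped isometrically into a larger Euclidean space. Let $\eta_r$ be the
least cost of a labeling that uses at most $r$ labels. As in~\citet{GD}, the
routine in Step~3 enters only through its published guarantee, which is a
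statement about arbitrary point sets.

\begin{theorem}[{\citealp[Theorem~4.15]{ORSS}}]
\label{thm_orss}
There are absolute constants $\epsilon_0\in(0,\frac1{10}]$ and $c_0>0$ such that
the following holds for $0<\epsilon\leq\epsilon_0$. If
$\eta_k\leq\epsilon\eta_{k-1}$, then with probability at least
$1-c_0\sqrt\epsilon$ the routine, run with separation parameter $\epsilon$,
returns a labeling $\psi'$ with
\[
 \cost(\psi')\leq\sqrt{\frac{1-\epsilon^2}{1-37\epsilon^2}}\;\eta_k\leq2\eta_k .
\]
\end{theorem}

\section{Planted Partition in Random Hypergraphs}
\label{sec_model}

\subsection{The model}
Fix a labeling $\psi:\Vc\to\{1,\ldots,k\}$ with classes $\Vc_1,\ldots,\Vc_k$ of
sizes $n_1\geq\cdots\geq n_k\geq1$. Let $Z\in\{0,1\}^{n\times k}$ have the class
indicators as its columns. We take $2\leq k<n$, since otherwise there is only
one partition into $k$ classes. The $h_e$ with $2\leq|e|\leq M$ are independent
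Bernoulli variables, and larger sets are never edges. For
$e=\{i_1,\ldots,i_m\}$, the mean of $h_e$ is
\[
 p_e=\alpha_{m,n}B^{(m)}_{\psi_{i_1}\ldots\psi_{i_m}},
\]
where $\alpha_{m,n}\in[0,1]$ and $B^{(m)}$ is a symmetric tensor with entries in
$[0,1]$. All parameters may depend on $n$, and $M=n$ is allowed.

\subsection{The population matrices}
Put $\Ac=\E[A]$, $\Dc=\E[D]$ and $d=\min_i\Dc_{ii}$, and assume $d>0$. Permuting
the nodes within classes preserves the law of the hypergraph. Hence $\Dc_{ii}$
and $\Ac_{ii}$ depend only on $\psi_i$, and for $i\neq i'$ the entry $\Ac_{ii'}$
is a number $G_{\psi_i\psi_{i'}}$ that depends only on the two classes. Thus
\[
 \Ac=ZGZ^T-J,
\]
where $G\in\R^{k\times k}$ is symmetric, and $J$ is diagonal and constant on
classes. (If $n_j=1$, any value of $G_{jj}$ may be used.) The identifiability
parameter of~\citet{GD} is
\begin{equation}
\label{eq_delta}
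 \delta=\lambda_{\min}(G)\min_i\frac{n_{\psi_i}}{\Dc_{ii}}
 -\max_{i,i'}\left|\frac{J_{ii}}{\Dc_{ii}}-\frac{J_{i'i'}}{\Dc_{i'i'}}\right| .
\end{equation}

\section{Consistency of Spectral Hypergraph Partitioning}
\label{sec_main}
The error of a labeling $\phi$ is
$\Err(\psi,\phi)=\min_\sigma|\{i:\psi_i\neq\sigma(\phi_i)\}|$, where $\sigma$
runs over the permutations of $\{1,\ldots,k\}$.

\subsection{The main result}
We prove the following non-asymptotic statement.

\begin{theorem}
\label{thm_main}
Let $t\geq1$ and $0<\epsilon\leq\epsilon_0$. In the model of
Section~\ref{sec_model}, suppose that $\delta>0$ and
\begin{equation}
\label{eq_cond}
 d\geq\frac{400\,t}{\epsilon^2}\cdot\frac{kn_1}{\delta^2n_k}.
\end{equation}
Then, with probability at least $1-3ne^{-\delta^2d/64}-1/t-c_0\sqrt\epsilon$,
the output of Algorithm~\ref{alg} satisfies
\[
 \Err(\psi,\psi')\leq1800\,t\,\frac{kn_1}{\delta^2d}.
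\]
\end{theorem}

Take $t=\ln n$, and take $\epsilon=(\ln n)^{-1/2}$ as in~\citet{GD}. Then
$\epsilon\leq\epsilon_0$ for large $n$, and~\eqref{eq_cond} gives
$\delta^2d\geq400(\ln n)^2$, so that $3ne^{-\delta^2d/64}=O(1/n)$. This yields
their theorem, with $C=400$.

\begin{corollary}[{\citealp[Theorem~4.2]{GD}}]
\label{cor_gd}
There is an absolute constant $C$ such that, whenever $n$ is sufficiently large,
$\delta>0$ and
\[
 d>C\,\frac{kn_1(\ln n)^2}{\delta^2n_k},
\]
one has, with probability at least $1-O\big((\ln n)^{-1/4}\big)$,
\[
 \Err(\psi,\psi')=O\Big(\frac{kn_1\ln n}{\delta^2d}\Big).
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm_main}}
Assume $\delta>0$ from now on. The proof has three parts.
\begin{enumerate}
\item The pair $(\Ac,\Dc)$ has $k$ eigenvectors that are constant on classes,
and they are approximate eigenvectors of the pair $(A,D)$.
\item Their eigenvalues lie well above the $(k+1)$th largest eigenvalue of $N$.
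\item Hence the embedded nodes lie near $k$ orthonormal vectors, one for each
class, and $k$-means finds the classes.
\end{enumerate}

For the first part, put $\mu=\max_i(-J_{ii}/\Dc_{ii})$.

\begin{lemma}
\label{lem_pop}
We have $\mu\geq0$, and $f^T\Ac f\leq\mu f^T\Dc f$ for all $f\in\ker Z^T$.
Moreover, $\range Z$ has a basis $f_1,\ldots,f_k$, orthonormal for the inner
product $f^T\Dc g$, such that
\[
 \Ac f_j=\lambda_j\Dc f_j\qquad\text{and}\qquad\mu+\delta\leq\lambda_j\leq1 .
\]
\end{lemma}

Define the total residual
\[
 R=\sum_{j=1}^k\|(A-\lambda_jD)f_j\|^2 .
\]
Since $\Ac f_j=\lambda_j\Dc f_j$ and $A_e=A_eD_e$, we have
\[
 (A-\lambda_jD)f_j=\sum_e(h_e-p_e)(A_e-\lambda_jI)D_ef_j .
\]
The summands are independent and centered. Also $\|A_e-\lambda_jI\|\leq1$,
because $A_e$ is an orthogonal projection and $\lambda_j\in[0,1]$. Therefore
\begin{equation}
\label{eq_var}
 \E[R]\leq\sum_j\sum_ep_e\|D_ef_j\|^2=\sum_jf_j^T\Dc f_j=k .
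\end{equation}

The second part uses a tail bound for sums of rank-one matrices.

\begin{lemma}
\label{lem_moment}
Let $S=\sum_eh_ev_ev_e^T$, where the $v_e\in\R^n$ are fixed vectors with
$\|v_e\|^2\leq\rho$ for some $\rho>0$. If $\E[S]\preceq\mu I$ and
$0<s\leq1-\mu$, then $\P(\|S\|\geq\mu+s)\leq ne^{-s^2/(4\rho)}$.
\end{lemma}

The inequality is not new. It is a special case of the matrix Chernoff
bound~\citep{AW,Tropp12}, and related bounds have elementary proofs
in~\citet{Oliveira} and~\citet{Tropp15}. Our proof carries the scalar size-bias
argument~\citep{GhoshGoldstein} over to trace moments, and needs only Jensen's
inequality to do so. A different comparison of trace moments with scalar moments
is due to~\citet{Boedihardjo}. Applied on $\ker Z^T$, the lemma gives the
following.

\begin{lemma}
\label{lem_gap}
Let $\Gc$ be the event that $\frac34\Dc\preceq D\preceq\frac54\Dc$ and that the
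$(k+1)$th largest eigenvalue of $N$ is at most $\mu+\delta/2$. Then
$\P(\Gc)\geq1-3ne^{-\delta^2d/64}$.
\end{lemma}

The two lemmas for the third part are deterministic. Put
$y_i=X\overline X_{i\cdot}^{\,T}\in\R^n$. Since $X^TX=I$, the points $y_i$ are an
isometric copy of the rows of $\overline X$.

\begin{lemma}
\label{lem_embed}
On $\Gc$, no row of $X$ vanishes, and there are orthonormal vectors
$u_1,\ldots,u_k\in\R^n$ such that
\[
 \beta:=\Big(\sum_i\|y_i-u_{\psi_i}\|^2\Big)^{1/2}
 \leq10\sqrt{\frac{n_1R}{\delta^2d}} .
\]
\end{lemma}

\begin{lemma}
\label{lem_count}
With $\beta$ as above, let $\phi:\Vc\to\{1,\ldots,k\}$ satisfy
$2(\cost(\phi)+\beta)^2<n_k$. Then $\phi$ uses all $k$ labels, and
$\Err(\psi,\phi)\leq2(\cost(\phi)+\beta)^2$.
\end{lemma}

We can now finish the proof. By Lemma~\ref{lem_gap}, \eqref{eq_var} and Markov's
inequality, both $\Gc$ and $R\leq tk$ hold with probability at least
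$1-3ne^{-\delta^2d/64}-1/t$. Fix such a hypergraph. Lemma~\ref{lem_embed}
and~\eqref{eq_cond} give
\begin{equation}
\label{eq_beta}
 \beta^2\leq100\,t\,\frac{kn_1}{\delta^2d}\leq\frac{\epsilon^2n_k}{4}.
\end{equation}
Using the $u_j$ as centers shows that $\eta_k\leq\cost(\psi)\leq\beta$. A labeling
with fewer than $k$ labels must violate the hypothesis of Lemma~\ref{lem_count}.
As $\epsilon\leq\frac1{10}$, it follows that
\[
 \eta_{k-1}\geq\sqrt{n_k/2}-\beta\geq\tfrac12\sqrt{n_k}
 \geq\beta/\epsilon\geq\eta_k/\epsilon .
\]
By Theorem~\ref{thm_orss}, $\cost(\psi')\leq2\beta$ with probability at least
$1-c_0\sqrt\epsilon$. In that case
$2(\cost(\psi')+\beta)^2\leq18\beta^2<n_k$, and Lemma~\ref{lem_count} gives
$\Err(\psi,\psi')\leq18\beta^2$. The theorem follows from~\eqref{eq_beta}.
\qed

\section{Conclusion}
\label{sec_concl}
The proof separates two tasks that the spectral norm of the noise usually
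performs together. A one-sided tail bound excludes spurious eigenvalues, and a
variance measures the error. Only the first task costs a logarithm.

\subsection*{Note on the degree condition}
\citet{GD} remark that their degree condition falls short of the logarithmic one
known for graphs, and attribute this to the lack of a sharp concentration bound.
Theorem~\ref{thm_main} reaches logarithmic degrees without such a bound. Suppose
that $\delta>0$, that $\delta^2d\geq128\ln n$, and that
$\omega=\delta^2dn_k/(400kn_1)\to\infty$. The choice $t=\omega^{1/2}$ and
$\epsilon=\omega^{-1/4}$ then gives $\Err(\psi,\psi')=o(n_k)$ with probability
$1-o(1)$.

\subsection*{Note on the failure probability}
Markov's inequality contributes the term $1/t$. In Corollary~\ref{cor_gd} this
is dominated by the failure probability allowed for $k$-means, so nothing is
lost. For an idealized $k$-means routine that never fails,
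\citet[Corollary~4.3]{GD} state a variant with failure probability $4/n^2$. That
variant would require a tail bound for $R$, and we do not reprove it.

\appendix
\section{Proofs for Lemmas in Section~\ref{sec_main}}

\subsection{Proof of Lemma~\ref{lem_pop}}
If $Z^Tf=0$, then $0\leq f^T\Ac f=-f^TJf\leq\mu f^T\Dc f$. Since $k<n$, there is
a non-zero such $f$, and so $\mu\geq0$.

The matrix $\Dc^{-1}\Ac$ is self-adjoint for the inner product $f^T\Dc g$. It
preserves $\range Z$, because $\Dc$ and $J$ are constant on classes. This gives
the eigenbasis, and $\Ac\preceq\Dc$ gives $\lambda_j\leq1$. For $f\in\range Z$
we have $\|Z^Tf\|^2=\sum_in_{\psi_i}f(i)^2$. Also $\delta>0$ forces
$\lambda_{\min}(G)>0$. Hence, by~\eqref{eq_delta},
\[
 f^T\Ac f\geq\sum_i\Big(\lambda_{\min}(G)\frac{n_{\psi_i}}{\Dc_{ii}}
 -\frac{J_{ii}}{\Dc_{ii}}\Big)\Dc_{ii}f(i)^2\geq(\mu+\delta)f^T\Dc f,
\]
and so $\lambda_j\geq\mu+\delta$. \qed

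\subsection{Proof of Lemma~\ref{lem_moment}}
Let $T\succeq0$, let $\|v\|^2\leq\rho$, and let $q\geq0$ be an integer. Expand
$v^T(T+\tau vv^T)^qv$ into $2^q$ terms. A term that picks $\tau vv^T$ exactly $m$
times has the form
\[
 \tau^m\prod_{l=0}^mv^TT^{q_l}v,\qquad q_0+\cdots+q_m=q-m .
\]
Thus $v^T(T+\tau vv^T)^qv$ is non-decreasing in $\tau\geq0$. For a unit vector
$w$, the numbers $w^TT^bw$ are the moments of a probability measure on
$[0,\infty)$, so Jensen's inequality gives $w^TT^bw\leq(w^TT^{b'}w)^{b/b'}$ for
$0<b\leq b'$. The product above is therefore at most $\rho^mv^TT^{q-m}v$. By the
binomial theorem,
\begin{equation}
\label{eq_shift}
 v^T(T+vv^T)^qv\leq v^T(T+\rho I)^qv .
\end{equation}

Now take $T=S+cI$ with $c\geq0$. The matrix $T_e=T-h_ev_ev_e^T\succeq0$ is
independent of $h_e$. Using this, then monotonicity in $\tau$ from $1$ to
$1+h_e$, and then~\eqref{eq_shift}, we get
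\begin{align*}
 \E[h_ev_e^TT^qv_e]&=p_e\E[v_e^T(T_e+v_ev_e^T)^qv_e]\\
 &\leq p_e\E[v_e^T(T+v_ev_e^T)^qv_e]\leq p_e\E[v_e^T(T+\rho I)^qv_e].
\end{align*}
Since $\sum_ep_ev_ev_e^T\preceq\mu I$, summing over $e$ gives
$\E\tr(ST^q)\leq\mu\,\E\tr(T+\rho I)^q$. Adding
$c\,\E\tr T^q\leq c\,\E\tr(T+\rho I)^q$ yields the recursion
\[
 \E\tr(S+cI)^{q+1}\leq(\mu+c)\,\E\tr\big(S+(c+\rho)I\big)^q .
\]
Iterating from $c=0$, we obtain
$\E\tr S^q\leq n\mu(\mu+\rho)\cdots(\mu+(q-1)\rho)$. For
$q=\lceil s/(2\rho)\rceil$, Markov's inequality and $\mu+s\leq1$ give
\[
 \P(\|S\|\geq\mu+s)\leq n\Big(\frac{\mu+s/2}{\mu+s}\Big)^q
 \leq n\Big(1-\frac s2\Big)^q\leq ne^{-s^2/(4\rho)},
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem_gap}}
Put $s=\delta/4$. By Lemma~\ref{lem_pop}, $\mu+4s\leq1$ and $s\leq\frac14$. Let
$Q$ be the orthogonal projection onto $\ker Z^T$, a subspace that
$\Dc^{\pm1/2}$ preserve. Take $v_e=Q\Dc^{-1/2}a_e/\sqrt{|e|}$. Then
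$\|v_e\|^2\leq1/d$ and $S=Q\Dc^{-1/2}A\Dc^{-1/2}Q$, and Lemma~\ref{lem_pop} gives
$\E[S]\preceq\mu I$. By Lemma~\ref{lem_moment}, $\|S\|\leq\mu+s$ except with
probability $ne^{-s^2d/4}$.

Each $D_{ii}$ is a sum of independent Bernoulli variables, so the scalar Chernoff
bound gives $\P(|D_{ii}-\Dc_{ii}|>s\Dc_{ii})\leq2e^{-s^2d/3}$. Thus, except with
probability $3ne^{-\delta^2d/64}$, we have both $\|S\|\leq\mu+s$ and
$(1-s)\Dc\preceq D\preceq(1+s)\Dc$. In that case, every $f\in\ker Z^T$ satisfies
\[
 f^TAf\leq(\mu+s)f^T\Dc f\leq\frac{\mu+s}{1-s}f^TDf\leq(\mu+2s)f^TDf .
\]
So $x^TNx\leq(\mu+\delta/2)\|x\|^2$ on the $(n-k)$-dimensional space
$D^{1/2}\ker Z^T$. The Courant--Fischer principle completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem_embed}}
The vector $(\sqrt{D_{ii}})_i$ is an eigenvector of $N$ with eigenvalue
$1>\mu+\delta/2$, so it lies in $\range X$. It has no zero entry, and hence $X$
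has no zero row.

With $\vol(\Vc_j)=\sum_{i\in\Vc_j}D_{ii}$, define orthonormal vectors and two
projections of rank $k$ by
\[
 u_j=\frac{D^{1/2}Z_{\cdot j}}{\sqrt{\vol(\Vc_j)}},\qquad
 \Ph=\sum_ju_ju_j^T,\qquad\Pi=XX^T .
\]
Let $W$ be the matrix with columns $w_j=D^{1/2}f_j$. The eigenvalues of $N$ on
$\ker\Pi$ are at most $\lambda_j-\delta/2$, and
$(N-\lambda_jI)w_j=D^{-1/2}(A-\lambda_jD)f_j$. Expanding $w_j$ in eigenvectors of
$N$ therefore gives
\begin{equation}
\label{eq_resid}
 \|(I-\Pi)w_j\|^2\leq\frac4{\delta^2}\|(N-\lambda_jI)w_j\|^2
 \leq\frac{16}{3\delta^2d}\|(A-\lambda_jD)f_j\|^2 .
\end{equation}
The matrices $W$ and $\Ph$ have the same range, and $D\succeq\frac34\Dc$ gives
$W^TW\succeq\frac34I$. Hence $WW^T\succeq\frac34\Ph$, and
\begin{equation}
\label{eq_proj}
 \|\Pi-\Ph\|_F^2=2\tr\big((I-\Pi)\Ph\big)\leq\frac83\|(I-\Pi)W\|_F^2
 \leq\frac{128R}{9\delta^2d}.
\end{equation}

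The $i$th column of $\Pi$ is a positive multiple of the unit vector $y_i$. The
$i$th column of $\Ph$ is a positive multiple of $u_{\psi_i}$. Its squared length
is $D_{ii}/\vol(\Vc_{\psi_i})$, which is at least $3/(5n_1)$ on $\Gc$ because
$\Dc$ is constant on classes. For non-zero vectors $x$ and $z$, the triangle
inequality through $x/\|z\|$ gives
\[
 \Big\|\frac{x}{\|x\|}-\frac{z}{\|z\|}\Big\|\leq\frac{2\|x-z\|}{\|z\|}.
\]
Apply this with $x=\Pi_{\cdot i}$ and $z=\Ph_{\cdot i}$, square, and sum over
$i$. By~\eqref{eq_proj},
$\beta^2\leq\frac{20}{3}n_1\|\Pi-\Ph\|_F^2\leq100\,n_1R/(\delta^2d)$. \qed

\subsection{Proof of Lemma~\ref{lem_count}}
For each label $j$ that $\phi$ uses, let $c_j$ be the centroid of the $y_i$ with
$\phi_i=j$. The triangle inequality gives
$\sum_i\|c_{\phi_i}-u_{\psi_i}\|^2\leq(\cost(\phi)+\beta)^2$. Call node $i$ good
if $\|c_{\phi_i}-u_{\psi_i}\|<1/\sqrt2$. At most $2(\cost(\phi)+\beta)^2<n_k$
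nodes are not good, so every class contains a good node. Distinct $u_j$ are at
distance $\sqrt2$, so good nodes from different classes have different labels
under $\phi$. The $k$ sets $\{\phi_i:i\in\Vc_j\text{ is good}\}$ are thus disjoint
non-empty subsets of $\{1,\ldots,k\}$. Hence they are singletons, all labels are
used, and one permutation matches $\phi$ with $\psi$ on every good node. \qed

\begin{thebibliography}{99}
\footnotesize

\bibitem[Ahlswede and Winter(2002)]{AW}
R.~Ahlswede and A.~Winter. Strong converse for identification via quantum
channels. \emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.

\bibitem[Boedihardjo(2015)]{Boedihardjo}
M.~T. Boedihardjo. Maximum moments of sum of independent random matrices.
arXiv:1510.01623, 2015.

\bibitem[Davis and Kahan(1970)]{DavisKahan}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III.
\emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

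\bibitem[Deng et~al.(2023)]{DXY}
C.~Deng, X.-J. Xu, and S.~Ying. Strong consistency of spectral clustering for the
sparse degree-corrected hypergraph stochastic block model. arXiv:2309.10416, 2023.

\bibitem[Deng et~al.(2020)]{DLS}
S.~Deng, S.~Ling, and T.~Strohmer. Strong consistency, graph Laplacians, and the
stochastic block model. arXiv:2004.09780, 2020.

\bibitem[Dumitriu et~al.(2021)]{DWZ}
I.~Dumitriu, H.-X. Wang, and Y.~Zhu. Partial recovery and weak consistency in the
non-uniform hypergraph stochastic block model. arXiv:2112.11671, 2021.

\bibitem[Eldridge et~al.(2017)]{EBW}
J.~Eldridge, M.~Belkin, and Y.~Wang. Unperturbed: spectral analysis beyond
Davis--Kahan. arXiv:1706.06516, 2017.

\bibitem[Ghosh and Goldstein(2011)]{GhoshGoldstein}
S.~Ghosh and L.~Goldstein. Concentration of measures via size-biased couplings.
\emph{Probab. Theory Related Fields}, 149:271--278, 2011.

\bibitem[Ghoshdastidar and Dukkipati(2015)]{GD}
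D.~Ghoshdastidar and A.~Dukkipati. Consistency of spectral hypergraph
partitioning under planted partition model. arXiv:1505.01582, 2015. Published in
\emph{Ann. Statist.}, 45:289--315, 2017.

\bibitem[Lei and Rinaldo(2015)]{LeiRinaldo}
J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block
models. \emph{Ann. Statist.}, 43:215--237, 2015.

\bibitem[McSherry(2001)]{McSherry}
F.~McSherry. Spectral partitioning of random graphs. In \emph{Proc. FOCS}, 2001.

\bibitem[Oliveira(2010)]{Oliveira}
R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson.
arXiv:1004.3821, 2010.

\bibitem[Ostrovsky et~al.(2012)]{ORSS}
R.~Ostrovsky, Y.~Rabani, L.~J. Schulman, and C.~Swamy. The effectiveness of
Lloyd-type methods for the $k$-means problem. \emph{J. ACM}, 59(6), 2012.

\bibitem[Peng et~al.(2015)]{PSZ}
R.~Peng, H.~Sun, and L.~Zanetti. Partitioning well-clustered graphs: spectral
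clustering works! In \emph{Proc. COLT}, 2015.

\bibitem[Rohe et~al.(2011)]{Rohe}
K.~Rohe, S.~Chatterjee, and B.~Yu. Spectral clustering and the high-dimensional
stochastic blockmodel. \emph{Ann. Statist.}, 39:1878--1915, 2011.

\bibitem[Sarkar and Bickel(2015)]{SarkarBickel}
P.~Sarkar and P.~J. Bickel. Role of normalization in spectral clustering for
stochastic blockmodels. \emph{Ann. Statist.}, 43:962--990, 2015.

\bibitem[Tropp(2012)]{Tropp12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[Tropp(2015)]{Tropp15}
J.~A. Tropp. The expected norm of a sum of independent random matrices: an
elementary approach. arXiv:1506.04711, 2015.

\bibitem[Tyler and Zanetti(2025)]{TZ}
G.~Tyler and L.~Zanetti. An improved and generalised analysis for spectral
clustering. arXiv:2511.23261, 2025.

\bibitem[Zhou et~al.(2007)]{Zhou}
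D.~Zhou, J.~Huang, and B.~Sch\"olkopf. Learning with hypergraphs: clustering,
classification, and embedding. In \emph{Advances in Neural Information Processing
Systems}, pages 1601--1608, 2007.

\end{thebibliography}
\end{document}
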